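# Learning To Learn Around A Common Mean: Minimax Rates and Clustered Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the bias of Ridge Regression can be learned from $T$ tasks of fixed size $n$. Denevi, Ciliberto, Stamos and Pontil proved an excess transfer risk bound of order $1/T$. It contains a condition number and requires the mean regression vector not to depend on the input distribution. They left more general environments open, singling out those made of $K$ clusters. In their setting, we remove the condition number and determine the minimax rate in all parameters. The rate is exact up to universal constants when the regularization parameter satisfies $n\lambda\ge1$, and up to a logarithm otherwise. For $K$ clusters, we prove that the rate $1/T$ is attainable if and only if $n\ge 2K-1$, with no assumption on the separation, weights or conditioning of the clusters. Our bound contains a factor $16^K$, whose base is optimal at the threshold, and it becomes independent of $K$ once $n\lambda\ge100K$.

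## 1 Introduction

In learning-to-learn (LTL), datasets from past tasks are used to choose an algorithm for future tasks from the same distribution, called the environment. Typically there are many tasks and few points in each. It is therefore important to know whether more tasks alone lead to the best algorithm in a given family, and how fast.

Denevi et al. [1] asked this question for Ridge Regression around a common mean. Their main result [1, Prop. 3] bounds the excess transfer risk of a data-splitting method by a multiple of $K_\rho/T$, where $K_\rho$ is a condition number of the environment. It applies when the mean regression vector is the same for all input distributions. Otherwise the best bias depends on the training size. The risk at size $n$ involves $n+1$ points from one task, which is one more than we ever observe.

Our first contribution is the minimax rate in the setting of [1]. It is attained by an online method with no splitting. For $n\lambda\ge2$, our bound improves every term of the bound in [1], even when $K_\rho=1$.

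Our second contribution settles the clustered environments left open in [1]. We replace the missing point by reference distributions, which two players choose in a game. This gives the rate $d/T$ as soon as $n\ge2K-1$. For smaller $n$, no method is consistent.

**Paper organization.** Sec. 2 sets up the problem and Sec. 3 describes the two meta-algorithms. Sec. 4 states the bounds and Sec. 5 discusses their limits. Complete proofs are in the appendix.

**Previous work.** Bounds for biased regularization with general convex losses [2, 3] compare with the best predictor of each task and do not vanish at fixed $n$. Bai et al. [4] show that splitting targets the risk at a smaller training size, while not splitting is biased in general. They also obtain sharp constants for noiseless tasks with isotropic Gaussian inputs. Konobeev et al. [5] give matching bounds for fixed designs and Gaussian tasks with known covariance. We allow arbitrary bounded random designs that vary across tasks, and we assume only second moments otherwise.

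The number $2K-1$ is the known identifiability threshold for mixtures observed in groups [6, 7], and our inconsistency example adapts the moment matching used there. Consistent estimators of such mixtures exist [8]. Without separation, the guarantee of [9] for recovering a mixture to accuracy $\varepsilon$ takes $(K/\varepsilon)^{O(K)}$ groups. What is new here is that the best bias can be learned at the parametric rate without recovering the clusters. Our extrapolation step is a multilinear form of the polynomial interpolation used to compare moments in [10]. Playing a game on differences of risks is an idea from [11].

## 2 Learning-to-Learn Problem

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_A^2=u^\top Au$. The unit ball of $\mathbb R^d$ is $\mathcal B_1$. The letters $C,c$ denote positive universal constants that may change from line to line.

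### 2.1 Environment and Transfer Risk

A dataset $Z=(z_i)_{i=1}^n=(X,\mathbf y)$, with $z_i=(x_i,y_i)$, consists of $n$ i.i.d. points from a task drawn from the environment $\rho$. We observe $T$ independent datasets $Z^{(1)},\dots,Z^{(T)}$. The transfer risk of an algorithm is half its expected squared error on a fresh point, after training on $n$ points of the same new task.

**Assumption 1** (Linear regression tasks). *A task is a triple $(w,p,\eta)$, with $p$ supported on $\mathcal B_1$ and $\eta$ centered. It generates $y=\langle x,w\rangle+\epsilon$ from independent $x\sim p$ and $\epsilon\sim\eta$. With $\bar w_p=\mathbb E[w\mid p]$, almost surely*
$$\|\bar w_p\|\le B,\qquad \mathrm{Cov}(w\mid p)\preceq\sigma_w^2I,\qquad \mathbb E[\epsilon^2\mid p]\le\sigma_\epsilon^2 .$$

Let $\Sigma_p=\mathbb E_{x\sim p}xx^\top$ and $\Sigma=\mathbb E\Sigma_p$. These matrices may be singular.

### 2.2 The Family of Learning Algorithms

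Fix $\lambda>0$ and put
$$a=n\lambda,\qquad \kappa=1+\frac1a,\qquad\theta=\frac{\lambda}{1+\lambda},\qquad\Lambda=\kappa\theta=\frac{\lambda+1/n}{1+\lambda}\le1 .$$
Ridge Regression with bias $h$ returns
$$w_h(Z)=\operatorname*{argmin}_w\ \tfrac1n\|Xw-\mathbf y\|^2+\lambda\|w-h\|^2=h+(X^\top X+aI)^{-1}X^\top(\mathbf y-Xh).$$
Its transfer risk is $\mathcal E_n(h)=\frac12\mathbb E(\langle x,w_h(Z)\rangle-y)^2$.

### 2.3 The Least Squares Structure of the Transfer Risk

Define
$$Q=X^\top X(X^\top X+aI)^{-1},\qquad R=I-Q,\qquad A_p=\mathbb E[R\Sigma_pR\mid p],\qquad A=\mathbb EA_p .$$
The vector $w_h(Z)-w$ equals $R(h-w)$ plus centered noise. Hence $\mathcal E_n$ is a nonnegative quadratic, and for any minimizer $h^*$,
$$\nabla\mathcal E_n(h)=\mathbb E[A_p(h-\bar w_p)],\qquad \mathcal R(h):=\mathcal E_n(h)-\mathcal E_n(h^*)=\tfrac12\|h-h^*\|_A^2. \tag{1}$$

We need a second expression for the gradient. Given $n+1$ points $z_0,\dots,z_n$, let $U$ be their input matrix and $r=(\langle x_j,h\rangle-y_j)_{j=0}^n$ their residual vector. Set
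$$S=a(aI+UU^\top)^{-1},\qquad D=\mathrm{diag}(S),\qquad W=SD^{-2}S,\qquad\psi_h(z_0,\dots,z_n)=(Wr)_0 .$$

**Proposition 1** (Gradient of the Transfer Risk). *If $z_0,\dots,z_n$ are drawn from one random task, then $\nabla\mathcal E_n(h)=\mathbb E[x_0\,\psi_h(z_0,\dots,z_n)]$. Moreover, $A\succeq(\theta^2/4)\Sigma$.*

### 2.4 Two Examples of Environments

The following classes are those of [1], with the scale $B$ made explicit and no invertibility assumption. Both are subject to Asm. 1.

**Example 1.** *The class $\mathcal G$ contains the environments in which $\bar w_p=\bar w$ does not depend on $p$. By Eq. (1), we may take $h^*=\bar w$.*

**Example 2.** *The class $\mathcal G_K$ contains the environments in which $p$ takes at most $K$ values $p_1,\dots,p_K$, with probabilities $\nu_1,\dots,\nu_K$, and some minimizer satisfies $\|h^*\|\le B$. The means $\bar w_{p_k}$ may differ, and cluster memberships are not observed.*

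The minimax risk of a class $\mathcal H$ is $\mathfrak M_T(\mathcal H)=\inf_{\hat h}\sup_{\rho\in\mathcal H}\mathbb E\mathcal R(\hat h)$, where $\hat h$ ranges over all estimators based on $T$ datasets.

## 3 The Meta-Algorithms

### 3.1 The Proximal Step

For Ex. 1 we move the bias towards the solution of the current task. Updates of this kind are known [2, 12, 13], and our contribution is the analysis. Any other starting point reduces to $0$ by a translation.

> **Algorithm 1** The Proximal Meta-algorithm
>
> **Input** $\lambda>0$, step size $0<\gamma\le1$. **Initialization** $h^{(0)}=0$.
>
> **For** $t=1$ to $T$: $\quad h^{(t)}=h^{(t-1)}+\gamma(1+\lambda)\big(w_{h^{(t-1)}}(Z^{(t)})-h^{(t-1)}\big)$.
>
> **Return** $\bar h_T=\frac1{T+1}\sum_{t=0}^Th^{(t)}$.

### 3.2 The Extrapolation Step

Let $m=2K-1\le n$, and let $\mathcal P$ be the set of probability measures on $\mathcal Z_B=\mathcal B_1\times[-B,B]$. We write $\psi_h[\pi_0,\dots,\pi_n]$ for the integral of $\psi_h$ against a product of signed measures, and $\delta_j$ for the Dirac mass at the data point $z_j$. For *references* $q=(q_1,\dots,q_m)\in\mathcal P^m$ and $\zeta\in\mathcal Z_B$, define
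$$G(Z;q,h)=x_n\sum_{i=1}^m\psi_h[\delta_n,\ \delta_1-q_1,\dots,\delta_{i-1}-q_{i-1},\ q_i,\ \delta_i,\dots,\delta_{n-1}],$$
$$\chi(Z;q,h,\zeta)=\psi_h[\delta_\zeta,\ \delta_1-q_1,\dots,\delta_m-q_m,\ \delta_{m+1},\dots,\delta_n].$$
Both statistics use only the $n$ observed points. Let $\mu_p\in\mathcal P$ be the law of $(x,\langle x,\bar w_p\rangle)$ for $x\sim p$.

**Proposition 2** (Bias of the Extrapolated Gradient). *Let $\chi_p(\zeta)=\psi_h[\delta_\zeta,\mu_p-q_1,\dots,\mu_p-q_m,\mu_p,\dots,\mu_p]$. Then*
$$\mathbb E\chi(Z;q,h,\zeta)=\mathbb E\chi_p(\zeta),\qquad \mathbb EG(Z;q,h)=\nabla\mathcal E_n(h)-\mathbb E\int x\,\chi_p(x,y)\,d\mu_p(x,y).$$

The function $\chi_p$ vanishes as soon as one reference equals $\mu_p$, whatever the others are. We exploit this by dividing the references between two players. Below, $\hat G$ and $\hat\chi$ are averages over the $T$ datasets.

> **Algorithm 2** The Extrapolating Meta-algorithm
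>
> **Input** $\lambda$, $B$, and $K$ with $2K-1\le n$. Set $\beta=8K/\theta^2$.
>
> **Define**, for $\|h\|\le B$ and $q\in\mathcal P^K$,
> $$F(h,q)=\max_{\|h'\|\le B,\ q'\in\mathcal P^{K-1},\ \zeta\in\mathcal Z_B}\Big\langle h-h',\hat G\big((q,q'),\tfrac{h+h'}2\big)\Big\rangle+\beta\,\hat\chi\big((q,q'),\tfrac{h+h'}2,\zeta\big)^2 .$$
> **Return** $\hat h$, where $(\hat h,\hat q)$ minimizes $F$.

By continuity and weak compactness of $\mathcal P$, the extrema exist and can be chosen measurably.

## 4 Statistical Analysis

We begin with Ex. 1. Put
$$s^2=\sigma_w^2+\frac{\sigma_\epsilon^2}{n\theta},\qquad L=\min\{\kappa^2,\ 34\log(ed\kappa)\}.$$
Note that $L\le4$ when $n\lambda\ge1$.

**Proposition 3** (Minimax Rate for Ex. 1). *For every $\rho\in\mathcal G$, Alg. 1 satisfies*
$$\mathbb E\mathcal R(\bar h_T)\le L\Big(\frac{\Lambda B^2}{\gamma(T+1)}+s^2\min\Big\{\frac{\Lambda d}{T+1},\gamma\Big\}\Big). \tag{2}$$
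*Moreover, for all $d\ge2$ and all $n,T,\lambda,B,\sigma_w,\sigma_\epsilon$, we have $c\,\Phi\le\mathfrak M_T(\mathcal G)\le2L\,\Phi$, where*
$$\Phi=\frac{\Lambda B^2}{T}+\min\Big\{\Lambda B^2,\ Bs\sqrt{\frac\Lambda T},\ \frac{\Lambda ds^2}{T}\Big\}.$$

The proof, in App. C, shows that $A$ is dominated by the average curvature of the proximal update, for every input distribution.

**Remark 1** (Comparison with [1]). *At its best split and step size, the bound of [1, Prop. 3] is the left-hand expression below, where $K_\rho=\mathbb E\|\Sigma_p\|/\mathbb E\lambda_{\min}(\Sigma_p)\ge1$. Eq. (2) with $\gamma=1$, which needs no tuning, gives the right-hand one:*
$$\frac{4K_\rho}{T+1}\Big(2B^2+d\sigma_w^2+\frac{d\sigma_\epsilon^2}n\Big),\qquad\qquad\frac{\kappa^3}{T+1}\Big(\theta B^2+\theta d\sigma_w^2+\frac{d\sigma_\epsilon^2}n\Big).$$
*For $n\lambda\ge2$ we have $\kappa^3<4$. Thus $K_\rho$ disappears, and the first two terms gain a further factor $\theta<\min\{\lambda,1\}$. For very small $n\lambda$, the left-hand bound can be smaller on well-conditioned environments.*

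We turn to Ex. 2. Let $M^2=B^2+\sigma_w^2+\sigma_\epsilon^2$. Let $b=1/2$ if $n\lambda\ge100K$, and $b=2$ otherwise.

**Proposition 4** (Rate for Ex. 2). *Let $n\ge2K-1$. For every $\lambda>0$ and $\rho\in\mathcal G_K$, Alg. 2 satisfies*
$$\mathbb E\mathcal R(\hat h)\le C\,(1+K^5b^{4K})\,\frac{\kappa^6}{\theta^4}\cdot\frac{dM^2}{T}. \tag{3}$$
*For an arbitrary environment satisfying Asm. 1 and $\|h^*\|\le B$, the same bound holds with the additional term*
$$CKb^{4K}\,\frac{\kappa^4B^2}{\theta^3}\ \inf_{q_2,\dots,q_K\in\mathcal P}\ \mathbb E\prod_{k=2}^K\mathrm{TV}(\mu_p,q_k)^2. \tag{4}$$

The proof is in App. D, and its idea is as follows. The minimizing player can list all the clusters, so the value of the game is small. The maximizing player can list all but the heaviest one. The remaining bias then comes from that cluster alone, and the penalty $\beta\hat\chi^2$ pays for it.

**Proposition 5** (Lower Bounds for Ex. 2). *Let $B=\sigma_w=1$ and $\sigma_\epsilon\ge0$.*

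*(i) If $n\le2K-2$, then $\inf_T\mathfrak M_T(\mathcal G_K)>0$ for every $d$ and $\lambda$.*

*(ii) If $n=2K-1$, $d=K$, $\lambda=n^{-10}$ and $K$ is large enough, then $\liminf_{T\to\infty}T\,\mathfrak M_T(\mathcal G_K)\ge c\,16^K/K^{16}$.*

For the parameters in (ii), the bound (3) is $16^KK^{O(1)}M^2/T$. So the threshold $2K-1$, the order $1/T$ and the base $16$ are all optimal.

## 5 Conclusion and Future Work

We determined the minimax rate in the setting of [1] and showed exactly when the rate $1/T$ extends to clustered environments. Three questions remain. Alg. 2 is a batch estimator, and we do not know an efficient implementation. We do not claim that the powers of $\kappa$ and $\theta$ in Eq. (3) are optimal. Finally, Prop. 3 leaves a logarithmic gap when $n\lambda$ is small.

# Appendix

App. A collects the tools and App. B proves Props. 1 and 2. Apps. C, D and E prove Props. 3, 4 and 5.

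## A Auxiliary Results

We use symmetrization, the Efron–Stein and Pinsker inequalities, and the methods of Le Cam and Assouad in their standard forms. We also use three published results.

- **(F1)** [14, Lemma 3]. For $p$ supported on $\mathcal B_1$, $A_p\preceq\kappa^2\lambda\Sigma_p(\Sigma_p+\lambda I)^{-1}$.
- **(F2)** [15, Lemma 3.4]. For independent bounded symmetric random matrices $N_j$, $\mathbb E\operatorname{tr}\exp(\sum_jN_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{N_j})$.
- **(F3)** [16]. Suppose that real functions $f_t$ and vector functions $\phi_t$ on a countable set satisfy $f_t(v)-f_t(v')\le\|\phi_t(v)-\phi_t(v')\|$. Then, for independent random signs, $\mathbb E\sup_v\sum_t\varepsilon_tf_t(v)\le\sqrt2\,\mathbb E\sup_v\sum_{t,k}\varepsilon_{tk}\phi_t(v)_k$.

**Lemma 6.** *For every $p$ supported on $\mathcal B_1$, $A_p\preceq L(\lambda+1/n)\,\mathbb E[Q\mid p]$.*

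**Proof.** All expectations are conditional on $p$. Write $\bar\lambda=\lambda+1/n=\kappa\lambda$ and $\hat\Sigma=X^\top X/n$. Fix $u$ and let $J=\mathbb E\,u^\top Qu$.

We have $u^\top Qu=\max_g\{2g^\top Xu-g^\top(XX^\top+aI)g\}$. Take $g=Xv/n$ with $v=(\Sigma_p+\bar\lambda I)^{-1}u$. Since $\mathbb E\hat\Sigma^2\preceq\Sigma_p^2+\Sigma_p/n$,
$$J\ge2v^\top\Sigma_pu-v^\top(\Sigma_p^2+\bar\lambda\Sigma_p)v=u^\top\Sigma_p(\Sigma_p+\bar\lambda I)^{-1}u. \tag{5}$$
The matrix $\lambda\Sigma_p(\Sigma_p+\lambda I)^{-1}$ increases with $\lambda$, so (F1) and Eq. (5) give $u^\top A_pu\le\kappa^2\bar\lambda J$.

For the logarithmic bound, put $u_1=\bar\lambda v$ and $u_2=u-u_1$. Eq. (5) reads
$$\|u_1\|_{\Sigma_p}^2+\bar\lambda\|u_2\|^2\le\bar\lambda J .$$
Let $u_3=Ru-u_1=u_2-Qu=Ru_2-Qu_1$. We have $R\hat\Sigma R\preceq\lambda Q$ and $Q^2\preceq Q\preceq\hat\Sigma/\lambda$. The three expressions for $u_3$ therefore give, in order,
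$$\mathbb E\|u_3\|_{\hat\Sigma}^2\le4\bar\lambda J,\qquad\mathbb E\|u_3\|^2\le4J,\qquad\|u_3\|^2\le2\|u_2\|^2+\frac2{a}\sum_i\langle x_i,u_1\rangle^2. \tag{6}$$

Let $\xi=\lambda_{\max}(\frac n2\Sigma_p-X^\top X)$ and $\xi_i=\lambda_{\max}(\frac{n-1}2\Sigma_p-\sum_{j\ne i}x_jx_j^\top)$. Then $\xi\le\xi_i+\frac12$, and $\xi_i$ is independent of $x_i$. Since $e^{-xx^\top}\preceq I-xx^\top/2$, we have $\log\mathbb Ee^{-xx^\top}\preceq-\Sigma_p/2$. Hence (F2) gives $\mathbb Ee^{\xi_i}\le d$.

With $\ell=\frac12+\log(d\kappa)$, we have $\xi_+\le\ell+e^{\xi_i}/(d\kappa)$ for every $i$. By Eq. (6),
$$\mathbb E[\xi_+\|u_3\|^2]\le4\ell J+\frac2\kappa\Big(\|u_2\|^2+\frac{\|u_1\|^2_{\Sigma_p}}{\lambda}\Big)\le(4\ell+2)J .$$
Finally $\Sigma_p\preceq2\hat\Sigma+(2\xi_+/n)I$, so
$$u^\top A_pu\le2\|u_1\|_{\Sigma_p}^2+2\mathbb E\|u_3\|_{\Sigma_p}^2\le18\bar\lambda J+\frac4n(4\ell+2)J\le34\log(ed\kappa)\,\bar\lambda J.\qquad∎$$

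## B Proofs of Results in Sec. 2 and Sec. 3

**Proof of Prop. 1.** By the leave-one-out formula, Ridge Regression trained on the $n$ points other than $z_j$ has residual $(Sr)_j/S_{jj}$ at $z_j$. Averaging over $j$ gives $\mathcal E_n(h)=\mathbb E[r^\top Wr]/(2(n+1))$. The gradient is $\mathbb E[U^\top Wr]/(n+1)$, which equals $\mathbb E[x_0(Wr)_0]$ by exchangeability.

The Hessian is $A=\mathbb E[U^\top WU]/(n+1)$. Since $D\preceq I$ and $S\succeq\frac a{a+n+1}I\succeq\frac\theta2I$, we have $W\succeq\frac{\theta^2}4I$. ∎

**Proof of Prop. 2.** For fixed inputs, $\psi_h$ is affine in the labels. Conditionally on $p$, we may therefore compute all expectations, including that of Prop. 1, as if the points were i.i.d. from $\mu=\mu_p$. This proves the first identity. The second follows from the telescoping sum
$$\sum_{i=1}^m\Big(\bigotimes_{j<i}(\mu-q_j)\Big)\otimes q_i\otimes\mu^{\otimes(m-i)}=\mu^{\otimes m}-\bigotimes_{j=1}^m(\mu-q_j).\qquad∎$$

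## C Proof of Prop. 3

### C.1 The Upper Bound

We follow the analysis of averaged least mean squares in [1, 17]. The errors $u_t=h^{(t)}-\bar w$ satisfy $u_t=(I-\gamma P_t)u_{t-1}+\gamma\xi_t$, where, for the $t$-th dataset,
$$P_t=(1+\lambda)Q,\qquad\xi_t=(1+\lambda)(X^\top X+aI)^{-1}X^\top(\mathbf y-X\bar w).$$
We have $0\preceq P_t\preceq I$ and $\operatorname{tr}P_t\le(1+\lambda)\min\{n,1/\lambda\}\le2/\Lambda$. Given the inputs, $\xi_t$ is centered, and its covariance is at most
$$(1+\lambda)^2(\sigma_w^2Q^2+\sigma_\epsilon^2Q/a)\preceq s^2P_t .$$
Let $P=\mathbb EP_t$ and $\bar u=\bar h_T-\bar w$. Lemma 6 gives $A\preceq L\Lambda P$.

Condition on all inputs. The mean of $u_t$ has norm at most $B$. Its covariance is at most $\gamma s^2I$ by induction, because $\gamma s^2(I-\gamma P_t)^2+\gamma^2s^2P_t\preceq\gamma s^2I$. Thus $\mathbb E\|u_t\|^2\le B^2+\gamma ds^2$. Unconditionally, $\mathbb E[u_j\mid u_t]=(I-\gamma P)^{j-t}u_t$ for $j\ge t$, so
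$$\mathbb E\|\bar u\|_P^2\le\frac2{(T+1)^2}\sum_{t=0}^T\sum_{i\ge0}\mathbb E\,u_t^\top P(I-\gamma P)^iu_t\le\frac{2(B^2/\gamma+ds^2)}{T+1}.$$
We also have $\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-\gamma\mathbb E\|u_t\|_P^2+2\gamma^2s^2/\Lambda$. Summing over $t=0,\dots,T$, with one auxiliary extra step, and using convexity gives
$$\mathbb E\|\bar u\|_P^2\le\frac{B^2}{\gamma(T+1)}+\frac{2\gamma s^2}{\Lambda}.$$
Multiplying these two bounds by $L\Lambda/2$ proves Eq. (2).

The three terms of the minimum in $\Phi$ are obtained, in order, by returning $0$, by taking $\gamma=\min\{1,(B/s)\sqrt{\Lambda/T}\}$, and by taking $\gamma=1$. If $Bs=0$, the first and third choices suffice. Hence $\mathfrak M_T(\mathcal G)\le2L\Phi$.

### C.2 The Lower Bound

*Construction.* Take $k\le d/2$ and orthonormal vectors $e_1,e_1',\dots,e_k,e_k'$. Let $v_j=(e_j+e_j')/\sqrt2$. A task draws a set $J\subseteq\{1,\dots,k\}$ with $|J|\le1/\Lambda$ and $\mathbb P(j\in J)=\varrho$ for all $j$.

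For each $j\in J$, the input equals $v_j/\sqrt\kappa$ with probability $\Lambda/4$ and $e_j'$ with probability $\Lambda/4$. With the remaining probability it is $0$. The noise is $N(0,\sigma_\epsilon^2)$ and $w\sim N(\bar w,\sigma_w^2I)$, where $\bar w=\delta\sum_j\pm e_j$ and $k\delta^2\le B^2$.

*Curvature.* The matrices $R$ and $\Sigma_p$ are block diagonal. We claim that $A_p\succeq c\Lambda I$ on the plane spanned by $e_j,e_j'$ whenever $j\in J$.

If $a\ge1$, then $c\Lambda I\preceq\Sigma_p\preceq\lambda I$ on this plane. Operator convexity of the inverse gives $\mathbb ER\succeq\lambda(\Sigma_p+\lambda I)^{-1}\succeq I/2$. The claim follows from $\mathbb ER^2\succeq(\mathbb ER)^2$.

If $a<1$, then $1/n\le\Lambda\le2/(n+1)$. With probability at least $1/e$, no nonzero training input lies in the plane, and $Re_j'=e_j'$. With probability at least $1/(4e)$, exactly one does and it equals $v_j/\sqrt\kappa$. In that case
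$$Re_j'=e_j'-\frac{e_j+e_j'}{2(a+2)} .$$
These two vectors have norm at most $1$ and span an area of at least $1/6$. Since $\Sigma_p\succeq\frac\Lambda4e_j'e_j'^\top$, the claim follows again.

Consequently, $\mathcal R(h)\ge c\Lambda\varrho\sum_j\langle h-\bar w,e_j\rangle^2$.

*Information.* Flip the $j$-th sign of $\bar w$ and condition on $(J,X)$. The law of the labels changes only if $j\in J$. The Kullback–Leibler divergence is then at most $2\delta^2/\sigma_w^2$, by data processing from $w$. It is also at most $2\delta^2\|Xe_j\|^2/\sigma_\epsilon^2$, by conditioning on $w-\bar w$. Since $\mathbb E[\|Xe_j\|^2\mid J]\le n\theta$, the divergence for $T$ tasks is at most $4T\varrho\delta^2/s^2$.

Let $J$ be uniform among sets of size $\min\{k,\lfloor1/\Lambda\rfloor\}$, and let $\delta^2=\min\{B^2/k,\ s^2/(8T\varrho)\}$. Neighboring hypotheses are then within total variation $1/2$. Assouad's lemma gives
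$$\mathfrak M_T(\mathcal G)\ge c\Lambda\varrho k\delta^2\ge c\min\{\Lambda B^2,\ B^2/k,\ \Lambda ks^2/T\}.$$
We may assume $s>0$, since otherwise the minimum in $\Phi$ is zero. Put $k^*=(B/s)\sqrt{T/\Lambda}$. Choose $k=\lfloor\min\{k^*,d/2\}\rfloor$ if $k^*\ge1$, and $k=1$ otherwise. This yields the minimum in $\Phi$, up to a constant.

For the first term of $\Phi$, take $k=1$, $\delta=B$ and $\varrho=1/(2T)$. With probability at least $1/2$, all observed inputs are $0$. Hence $\mathfrak M_T(\mathcal G)\ge c\Lambda B^2/T$. ∎

The lower bound persists under the requirement $\mathbb E\lambda_{\min}(\Sigma_p)>0$ of [1]: mix in a full-rank marginal with probability tending to zero.

## D Proof of Prop. 4

### D.1 Differences of $\psi_h$

Suppose first that all references are Dirac masses. For $\ell<m$, let $f_\ell(Z;\tau)$ be the scalar summand with index $i=\ell+1$ in $G$, and let $f_m=\chi$. The parameter $\tau$ consists of $h$, with $\|h\|\le B$, and $\ell+1$ reference points in $\mathcal Z_B$.

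Each $f_\ell$ is an alternating sum of $2^\ell$ values of $\psi_h$. In this sum, $\ell$ slots other than slot $0$ switch between a data point and a reference point.

Let $\tilde\Gamma$ and $\tilde r$ be the Gram matrix and residual vector of all $n+\ell+1$ points, and let $r_0$ be the residual in slot $0$. With $Y=2B+|y_n|+\|\mathbf y\|/\sqrt n$, we have $|r_0|\le Y$ and $\|\tilde r\|\le2\sqrt nY$. Primes refer to a second parameter $\tau'$.

**Lemma 7.** *We have $|f_\ell|\le Cb^\ell\kappa^2\theta^{-1/2}Y$ and*
$$|f_\ell-f_\ell'|\le Cb^\ell\kappa^3\Big(|r_0-r_0'|+\frac{\|\tilde r-\tilde r'\|}{\sqrt a}+\frac{\sqrt nY}a\|\tilde\Gamma-\tilde\Gamma'\|_F\Big).$$

**Proof.** Let $H=I-S=U(aI+U^\top U)^{-1}U^\top$, and let $e_0$ be the basis vector of slot $0$. Consider any $U$, possibly complex, for which
$$\|S\|\le4,\qquad\|D^{-1}\|\le2\kappa,\qquad\|He_0\|\le3/\sqrt a. \tag{7}$$
We have $W^\top=W$ and $We_0=S_{00}^{-2}(e_0-He_0)-SD^{-2}He_0$. For two such matrices, $S-S'=S(U'U'^\top-UU^\top)S'/a$. Hence, for every vector $v$,
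$$|(Wv)_0|\le C\kappa^2\Big(|v_0|+\frac{\|v\|}{\sqrt a}\Big),\qquad\|W-W'\|\le\frac{C\kappa^3}a\|UU^\top-U'U'^\top\|. \tag{8}$$

*The case $b=2$.* For real inputs in $\mathcal B_1$, we have $0\preceq H\preceq I$ and $\|He_j\|^2\le H_{jj}\le1/(1+a)$. So Eq. (7) holds. Write $Wr-W'r'=W(r-r')+(W-W')r'$. Eq. (8) then gives both claims for a single value of $\psi_h$, without the factor $b^\ell$. Summing $2^\ell$ terms completes this case.

*The case $b=1/2$.* Here $a\ge100K$. In the $j$-th switching slot, place the point $t_jz_j+(1-t_j)\zeta_j$, where $\zeta_j$ is the reference point and $t_j\in\mathbb C$ satisfies $|t_j-\frac12|\le2$. These $\ell$ rows of $U$ have norm at most $5$. Their contribution $E$ to $U^\top U$ therefore has norm at most $25\ell\le a/2$.

Let $V=aI+U^\top U-E$. This matrix is real and $V\succeq aI$. We can write
$$H=(UV^{-1/2})\,(I+V^{-1/2}EV^{-1/2})^{-1}\,(UV^{-1/2})^\top .$$
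The middle factor has norm at most $2$, and $\|UV^{-1/2}\|^2\le1+25\ell/a\le3/2$. The rows of $UV^{-1/2}$ have squared norm at most $25/a\le1/4$, and row $0$ has squared norm at most $1/a$. Therefore $\|H\|\le3$, $|H_{jj}|\le1/2$ and $\|He_0\|\le3/\sqrt a$. So Eq. (7) holds, and $\psi_h$ is holomorphic in $t$ on the polydisc.

We also have $r=N\tilde r$ and $UU^\top=N\tilde\Gamma N^\top$ for a matrix $N$ that depends only on $t$. Its rows have disjoint supports, so $\|N\|\le5$. By Eq. (8), both single-value bounds hold uniformly on the polydisc.

If $\varphi$ is holomorphic on $|t-\frac12|\le2$, the Schwarz lemma applied to $u\mapsto\varphi(\frac12+u)-\varphi(\frac12-u)$ gives $|\varphi(1)-\varphi(0)|\le\frac12\sup|\varphi|$. Apply this in each of the $\ell$ variables, first to $\psi_h$ and then to the difference of its values at $\tau$ and $\tau'$. ∎

### D.2 Uniform Deviations

Let $\Sigma^{-1/2}$ denote the square root of the pseudo-inverse. Define
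$$\Delta=\sup_{q,h}\|\Sigma^{-1/2}(\hat G-\mathbb EG)\|,\qquad\Delta'=\sup_{q,h,\zeta}|\hat\chi-\mathbb E\chi|,$$
where $q\in\mathcal P^m$, $\|h\|\le B$ and $\zeta\in\mathcal Z_B$.

**Lemma 8.** $\ \mathbb E[\Delta^2+K\Delta'^2]\le C(1+K^5b^{4K})\,\kappa^6\theta^{-2}\,dM^2/T$.

**Proof.** The deviations at $q$ are averages of deviations at Dirac references, so it suffices to treat the latter. Fix $\ell$. Let $\xi_t=\Sigma^{-1/2}x_n^{(t)}$ if $\ell<m$, and $\xi_t=1$ if $\ell=m$. Put
$$V_\ell=\sup_{\tau,\ \|u\|\le1}\sum_{t=1}^T\Big(\langle u,\xi_t\rangle f_\ell(Z^{(t)};\tau)-\mathbb E\big[\langle u,\xi_t\rangle f_\ell(Z^{(t)};\tau)\big]\Big),\qquad\Omega^2=T\,\mathbb E[\|\xi_1\|^2Y_1^2].$$
Since $\mathbb E[Y^2\mid X]\le CM^2$ and $\mathbb E\|\xi_1\|^2\le d$, we have $\Omega^2\le CTdM^2$.

By Lemma 7, the increments of $\langle u,\xi_t\rangle f_\ell(Z^{(t)};\tau)$ are at most $Cb^\ell\kappa^3$ times those of
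$$\phi_t(u,\tau)=\Big(\frac{Y_t\langle u,\xi_t\rangle}{\sqrt\theta},\ \ \|\xi_t\|r_0,\ \ \frac{\|\xi_t\|\tilde r}{\sqrt a},\ \ \frac{\|\xi_t\|Y_t\sqrt n}{a}\tilde\Gamma\Big).$$
Symmetrize and apply (F3) on a countable dense set of parameters. Summands that do not depend on the parameters have mean zero.

Every other summand is linear in $u$, in $h$, in a reference input, in a reference residual, or in the inner product of two reference inputs. These quantities do not depend on $t$ and have norms at most $1$, $B$, $1$, $2B$ and $1$. We use Cauchy–Schwarz, the bound $\mathbb E\|\sum_i\varepsilon_iv_i\|\le(\sum_i\mathbb E\|v_i\|^2)^{1/2}$, and $2B\le Y_t$. The four blocks then contribute at most
$$\frac\Omega{\sqrt\theta},\qquad\Omega,\qquad\frac{(\sqrt n+\ell+1)\Omega}{\sqrt a},\qquad\frac{\big(2(\ell+1)n+(\ell+1)^2\sqrt n\big)\Omega}a .$$
Hence $\mathbb EV_\ell\le Cb^\ell(\ell+1)^2\kappa^3\Omega/\theta$.

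The Efron–Stein inequality and the first bound of Lemma 7 give $\operatorname{Var}V_\ell\le Cb^{2\ell}\kappa^4\Omega^2/\theta$. So the bound on $\mathbb EV_\ell$ also holds for $(\mathbb EV_\ell^2)^{1/2}$. The claim follows from $T\Delta\le\sum_{\ell<m}V_\ell$ and $T\Delta'\le V_m$. ∎

### D.3 Analysis of the Game

Let $\alpha=\theta^2/4$, so that $\beta=2K/\alpha$. The inputs lie in the range of $\Sigma$ almost surely. By Prop. 1,
$$|\langle u,\hat G-\mathbb EG\rangle|\le\|u\|_\Sigma\Delta\le\|u\|_A\Delta/\sqrt\alpha .$$
Since $\mathcal E_n$ is quadratic, $\langle h-h',\nabla\mathcal E_n(\frac{h+h'}2)\rangle=\mathcal E_n(h)-\mathcal E_n(h')$.

Write $\mu_k=\mu_{p_k}$, adding clusters of weight zero if necessary. Order the clusters so that $\nu_1\ge1/K$.

*The minimizing player.* Take $q^*=(\mu_1,\dots,\mu_K)$. For every $q'$, Prop. 2 gives $\mathbb EG=\nabla\mathcal E_n$ and $\mathbb E\chi=0$. Therefore
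$$F(\hat h,\hat q)\le F(h^*,q^*)\le\sup_{t\ge0}\Big(-\frac{t^2}2+\frac{t\Delta}{\sqrt\alpha}\Big)+\beta\Delta'^2=\frac{\Delta^2}{2\alpha}+\beta\Delta'^2. \tag{9}$$

*The maximizing player.* Against $(\hat h,\hat q)$, take $h'=h^*$ and $q'=(\mu_2,\dots,\mu_K)$. Choose $\zeta$ to maximize $|\hat\chi|$, and call the maximum $v$.

Only the first cluster contributes to the bias in Prop. 2. Thus $\nu_1\chi_{p_1}=\mathbb E\chi$ at every point of $\mathcal Z_B$, and $\sup|\nu_1\chi_{p_1}|\le v+\Delta'$. Since $\Sigma_{p_1}\preceq K\Sigma$,
$$|\langle u,\mathbb EG-\nabla\mathcal E_n\rangle|\le(v+\Delta')\|u\|_{\Sigma_{p_1}}\le(v+\Delta')\sqrt{K/\alpha}\,\|u\|_A .$$
With $t=\|\hat h-h^*\|_A$, two applications of $tx\le t^2/8+2x^2$ give
$$F(\hat h,\hat q)\ge\frac{t^2}2-\frac{t\big(\Delta+\sqrt K\Delta'+\sqrt Kv\big)}{\sqrt\alpha}+\beta v^2\ge\frac{t^2}4-\frac{4(\Delta^2+K\Delta'^2)}\alpha. \tag{10}$$
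Eqs. (9) and (10) yield $\mathcal R(\hat h)=t^2/2\le12(\Delta^2+K\Delta'^2)/\alpha$. Lemma 8 now proves Eq. (3).

*Arbitrary environments.* Fix any $\mu_1,\dots,\mu_K\in\mathcal P$, and consider a list of references that contains $\mu_2,\dots,\mu_K$. Each $\mu_p-q_j$ is $\mathrm{TV}(\mu_p,q_j)$ times a difference of two elements of $\mathcal P$. For points in $\mathcal Z_B$ we have $Y\le4B$. Lemma 7 therefore gives
$$\mathbb E\sup_\zeta\chi_p(\zeta)^2\le\omega^2:=Cb^{2m}\kappa^4\theta^{-1}B^2\ \mathbb E\prod_{k=2}^K\mathrm{TV}(\mu_p,\mu_k)^2 .$$
By Prop. 2 and Cauchy–Schwarz, $|\mathbb E\chi|\le\omega$ and $|\langle u,\mathbb EG-\nabla\mathcal E_n\rangle|\le\omega\|u\|_\Sigma$. So Eqs. (9) and (10) hold with $\Delta+\omega$ and $\Delta'+\omega$ in place of $\Delta$ and $\Delta'$. This adds $CK\omega^2/\alpha$ to the bound, and taking the infimum gives the term (4). ∎

## E Proof of Prop. 5

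Fix $t_0>0$ and a law $\pi$ on $[t_0,1]$ with at most $K$ atoms. A task draws $t\sim\pi$. Each input is uniform on the unit sphere with probability $t$, and is $0$ otherwise. The regression vector is $e_1$ with probability $t_0/t$, and is $0$ otherwise. There is no noise.

Let $R_k$ be the matrix $R$ when exactly $k$ inputs are nonzero. Put
$$f(k)=\frac{\mathbb E\operatorname{tr}R_k^2}{d^2}\in(0,1],\qquad g(t)=\sum_{k=0}^n\binom nkt^k(1-t)^{n-k}f(k).$$
The coefficient of $t^n$ in $g$ is the finite difference $g_n=\sum_k(-1)^{n-k}\binom nkf(k)$. Rotation invariance gives $A_p=tg(t)I$. With $I_0=\int g\,d\pi$ and $I_1=\int tg\,d\pi$, Eq. (1) gives
$$A=I_1\,I,\qquad h^*=\frac{t_0I_0}{I_1}\,e_1. \tag{11}$$
Since $I_1\ge t_0I_0$, this environment belongs to $\mathcal G_K$.

The law of a dataset depends on $\pi$ only through the probabilities of the events "no nonzero input", "$k$ nonzero inputs and $w=e_1$", and "$k$ nonzero inputs and $w=0$", for $1\le k\le n$. These are the $\pi$-integrals of
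$$(1-t)^n,\qquad\binom nkt_0t^{k-1}(1-t)^{n-k},\qquad\binom nk(t-t_0)t^{k-1}(1-t)^{n-k}. \tag{12}$$
All of them are polynomials of degree at most $n$.

**Proof of (i).** Take $d=1$, since the example embeds in any dimension. Then $f(k)=a^2/(a+k)^2$, so
$$g_n=a^2\int_0^\infty ue^{-au}(e^{-u}-1)^n\,du\ne0 .$$
Let $t_0=\frac12$. For $0\le j\le n+1$, give mass $2^{-n}\binom{n+1}j$ to the point $\frac12+\frac j{2(n+1)}$. Even $j$ define $\pi_+$ and odd $j$ define $\pi_-$. Each has at most $\lceil(n+2)/2\rceil\le K$ atoms.

The moments of $\pi_+$ and $\pi_-$ agree up to order $n$ and differ at order $n+1$. The two environments thus have the same data law and the same $I_0$, but different $I_1$. By Eq. (11) their minimizers differ, which gives a positive lower bound independent of $T$. ∎

**Proof of (ii).** *The coefficient $g_n$.* Let $x_1,x_2,\dots$ be uniform on the sphere, and let $\sigma$ be the least singular value of $(x_1,\dots,x_d)$. Then $\sqrt d\,\sigma$ is at least the smallest distance from one of these $d$ vectors to the span of the others. A coordinate of $x_i$ has density at most $C\sqrt d$, so $\mathbb P(\sigma\le u)\le Cd^2u$. Integration gives $\mathbb E(a/(a+\sigma^2))^2\le Cd^2\sqrt a$.

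Every nonzero eigenvalue of $\sum_{i\le k}x_ix_i^\top$ is at least $\sigma^2$, by interlacing for $k\le d$ and by monotonicity for $k\ge d$. Hence
$$|d^2f(k)-(d-k)_+|\le Cd^3\sqrt a\le Cn^{-3/2}.$$
The second difference of $(d-k)_+$ is the indicator of $k=d-1$. Its $n$-th difference at $0$ therefore has absolute value $\binom{2K-3}{K-1}\ge2^{n-2}/n$. It follows that $|g_n|\ge c2^n/n^3$ for large $K$.

*A path of environments.* Let $t_0=1/(4n)$. Let $\pi_0$ put mass $\frac12$ at $t_1=1-\frac1n$ and spread the rest equally over distinct points $t_2,\dots,t_K\in(\frac1{2n},\frac1n)$.

Consider the map from weights and atoms to the moments of orders $0,\dots,2K-1$. Its Jacobian is a confluent Vandermonde matrix with rescaled columns, so it is invertible. For small $\varepsilon$, there is therefore a smooth path of $K$-atomic laws $\pi_\varepsilon$ with
$$\int\varphi\,d\pi_\varepsilon=\int\varphi\,d\pi_0+\varepsilon\big(\varphi(1)-\varphi(0)\big)\qquad\text{whenever }\deg\varphi\le n .$$
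Among the polynomials in Eq. (12), only $(1-t)^n$ and those with $k\in\{1,n\}$ have $\varphi(1)\ne\varphi(0)$. Each of these satisfies $|\varphi(1)-\varphi(0)|\le C\int\varphi\,d\pi_0$: use the atom $t_1$ for $k=n$, and the other atoms in the remaining cases. The $\chi^2$-divergence between the laws of one dataset under $\pi_\varepsilon$ and $\pi_0$ is thus at most $C\varepsilon^2$.

*Motion of the minimizer.* Let $\varpi(t)=\prod_{k=1}^K(t-t_k)^2$, which is monic of degree $n+1$. Then $tg-g_n\varpi$ has degree at most $n$, and $\int\varpi\,d\pi_\varepsilon=O(\varepsilon^2)$. At $\varepsilon=0$, we obtain
$$I_0'=g(1)-g(0),\qquad I_1'=g(1)-g_n\big(\varpi(1)-\varpi(0)\big).$$
Since $\varpi(1)\ge1/(en^2)$ and $\varpi(0)\le n^{1-n}$, we have $|I_1'|\ge c2^n/n^5$. Also $|I_0'|\le1$, $I_0\ge c/n$ and $c/n^2\le I_1\le1$. Eq. (11) now gives $\|dh^*/d\varepsilon\|\ge c2^n/n^7$.

Take $\varepsilon=c/\sqrt T$ with $c$ small. The two laws of $T$ datasets are then within total variation $1/2$, and Le Cam's method yields
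$$\liminf_{T\to\infty}T\,\mathfrak M_T(\mathcal G_K)\ge c\,I_1\Big\|\frac{dh^*}{d\varepsilon}\Big\|^2\ge c\,\frac{4^n}{n^{16}}\ge c\,\frac{16^K}{K^{16}}.\qquad∎$$
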